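# A Potential-Theoretic Approach to the Exponent of Fractional Graph Laplacians

Claude

*Autonomous unpublished manuscript*

## Abstract

The fractional graph Laplacian raises the singular values of a normalized adjacency matrix to a learnable power $\alpha$. It was proposed as a remedy for oversmoothing on directed graphs. We ask how the long-time dynamics on a fixed graph can depend on $\alpha$. We show that minus the logarithm of the spectral radius is a Green potential for the continuous half-Laplacian in the variable $\alpha$. It also satisfies one inequality at each odd integer. We then prove that, up to closure, these are the only constraints. As a consequence, we determine how many exponents can mitigate oversmoothing. In the smoothing heat equation, the exponents in $[a,1]$ that raise the long-time Dirichlet energy above $M$ times its value at $\alpha=1$ have measure at most $4e\big(\frac{1-a}{1+a}\big)^{aM}$. This holds on every strongly connected graph, and it is sharp up to a factor independent of $M$.

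## 1 Introduction

Deep graph neural networks tend to produce features of low Dirichlet energy, a phenomenon called *oversmoothing* (Oono and Suzuki, 2020; Cai and Wang, 2020). Maskey et al. (2023) study it on directed graphs through the symmetrically normalized adjacency (SNA) $L=U\Sigma V^{\mathsf T}$. They replace $L$ by the fractional Laplacian $U\Sigma^\alpha V^{\mathsf T}$ and learn $\alpha$ from data.

On an undirected graph, the rightmost eigenvalue of this matrix is $1$ for every $\alpha>0$. On a directed graph, the Perron–Frobenius eigenvalue $\lambda_{\rm PF}$ of $L$ can be smaller than $1$, and the dominant eigenvalues and eigenvectors move with $\alpha$. Since $\alpha$ is tuned on a fixed graph, what matters is how its different values compare on that graph.

*Which functions of $\alpha$ can arise, and how large can the set of exponents be that improve substantially on $\alpha=1$?*

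### 1.1 Frequency Analysis

Di Giovanni et al. (2023) showed that linear graph ODEs on undirected graphs are dominated by the lowest or the highest frequency. Maskey et al. (2023) extended the analysis to fractional exponents when $L$ is normal, and to non-normal $L$ when $\alpha=1$. They leave the remaining case open, because the singular values of a non-normal matrix do not determine its eigenvalues. The directed energy analysis of Chan et al. (2026) focuses on the cycle, which is again normal. Benzi et al. (2020) treat general directed graphs, but with powers defined through eigenvalues. We know of no earlier result that relates different singular value exponents on a general directed graph.

### 1.2 Spectral Radii of Matrix Families

Powers of singular values are generalized matrix functions (Hawkins and Ben-Israel, 1973; Arrigo et al., 2016). Their entries can be negative, so the log-convexity theorem of Kingman (1961) does not apply. We start instead from the theorem of Vesentini (1968) that the logarithm of the spectral radius of a holomorphic family is subharmonic. Our second constraint is a spectral relative of the walk inequalities of Blakley and Roy (1965) and Sağlam (2018).

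Most of the work lies in the converse, which is an inverse problem under a positivity constraint. Its closest analogues are the descriptions of the nonzero spectra of nonnegative matrices (Boyle and Handelman, 1991) and of the limiting potentials of polynomials with positive coefficients (Bergweiler and Eremenko, 2015). Here a single nonnegative matrix must produce a prescribed spectral radius for a continuum of exponents.

### 1.3 Main Contributions

We find two constraints that link all exponents on any directed graph (Theorem 3.2). We prove that they characterize the possible spectral radii, jointly with $\lambda_{\rm PF}$, up to closure (Theorem 4.1).

We then determine, up to a constant factor, the largest possible measure of the set of exponents that improve on $\alpha=1$ by a factor $M$. We do this for the Dirichlet energy when $\alpha\le1$ (Theorem 5.1), and for the distance of the rightmost real part of the spectrum from $1$ for all $\alpha>0$ (Theorem 5.2).

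## 2 Preliminaries

A *graph* $\mathcal G$ is a strongly connected directed graph on at least two nodes, without weights, loops or multiple edges. Its adjacency matrix has $a_{ij}=1$ if there is an edge from $j$ to $i$, and its SNA is $L=D_{\rm in}^{-1/2}AD_{\rm out}^{-1/2}$. The Cauchy–Schwarz inequality gives $|y^{\mathsf T}Lx|\le\|x\|\|y\|$. Thus $L$ is a *contraction*, by which we mean a real square matrix of spectral norm at most $1$.

We write $\lambda(T)$ for the spectrum of $T$, $\rho(T)$ for its spectral radius, $|F|$ for the Lebesgue measure of a set, and $\mathbb O=\{1,3,5,\dots\}$. Nonnegativity of matrices is meant entrywise. If $T=\sum_j\sigma_ju_jv_j^{\mathsf T}$ is a singular value decomposition with $\sigma_j>0$, we put
$$T^{[z]}=\sum_j\sigma_j^{z}u_jv_j^{\mathsf T},\qquad z\in\mathbb H=\{\Re z>0\}.$$
The fractional Laplacian is $L^{[\alpha]}$. Note that $T^{[2j+1]}=T(T^{\mathsf T}T)^j$.

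**Dynamics and energy.** In the fractional heat equation $x'=-L^{[\alpha]}xW$, diagonalizing the symmetric matrix $W$ decouples the channels. Each negative eigenvalue of $W$ gives a time rescaling of the *smoothing equation* $x'=L^{[\alpha]}x$, which is the equation we study. For a contraction $T$, let
$$\mathscr E_T(x)=\frac{x^{\mathsf T}(I-T)x}{2\|x\|^2}.$$
Then $\mathscr E_L$ is the normalized Dirichlet energy (Maskey et al., 2023, Section 3).

**Profiles.** For $\alpha>0$, the *decay*, *gap* and *energy profiles* of $T$ are
$$\gamma_T(\alpha)=-\log\rho(T^{[\alpha]}),\qquad \delta_T(\alpha)=1-\max\Re\lambda(T^{[\alpha]}),$$
$$E_T(\alpha)=\operatorname*{ess\,sup}_{x_0}\ \limsup_{t\to\infty}\frac1t\int_0^t\mathscr E_T\big(e^{\tau T^{[\alpha]}}x_0\big)\,d\tau .$$
We average over time because the dominant eigenvalues may be non-real. When $T$ is the SNA of $\mathcal G$, we write $\gamma_{\mathcal G},\delta_{\mathcal G},E_{\mathcal G}$.

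**Lemma 2.1.** *For every contraction $T$, we have $2E_T(1)=\delta_T(1)$, and*
$$\tfrac14\delta_T(\alpha)\le E_T(\alpha)\le\tfrac1{2\alpha}\delta_T(\alpha)\quad(\alpha\le1),\qquad \tfrac1{2\alpha}\delta_T(\alpha)\le E_T(\alpha)\le\delta_T(\alpha)\quad(\alpha\ge1).$$

*Proof.* Along $x'=T^{[\alpha]}x$ we have $(\log\|x\|)'=1-2\mathscr E_{T^{[\alpha]}}(x)$. For $x_0$ outside a proper subspace, $t^{-1}\log\|x(t)\|\to1-\delta_T(\alpha)$. So the time average of $2\mathscr E_{T^{[\alpha]}}$ tends to $\delta_T(\alpha)$.

For $\alpha\le1$, comparing singular values gives $\|T^{[\alpha]}-\alpha T\|\le1-\alpha$ and $\|2T-T^{[\alpha]}\|\le1$. Hence $\alpha\mathscr E_T\le\mathscr E_{T^{[\alpha]}}\le2\mathscr E_T$. For $\alpha\ge1$, apply these inequalities to $T^{[\alpha]}$ with exponent $1/\alpha$. ∎

In particular, $E_{\mathcal G}(1)=(1-\lambda_{\rm PF})/2$.

## 3 Exponent Profiles of Directed Graphs

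In this section, we identify the constraints that every graph satisfies. Put
$$g(z,s)=\log\left|\frac{z+s}{z-s}\right|,\qquad K(\alpha,s)=\frac{s+s^{-1}}2\,g(\alpha,s).$$
We extend $K$ continuously by $K(\alpha,0)=1/\alpha$ and $K(\alpha,\infty)=\alpha$.

**Definition 3.1.** A function $f:(0,\infty)\to[0,\infty]$ is a *potential* if $f(\alpha)=\int K(\alpha,s)\,d\omega(s)$ for a finite positive measure $\omega$ on $[0,\infty]$.

The kernel $g/\pi$ is the Green function of the square root of the Dirichlet Laplacian on the half-line. Potentials are therefore nonnegative supersolutions of a continuous fractional Laplacian, which acts on the exponent. Since $g(1,s)\ge2\min\{s,1/s\}$, we have $K(1,\cdot)\ge1$, and so
$$\omega([0,\infty])\le f(1).\tag{1}$$

**Theorem 3.2.** *For every graph $\mathcal G$, the profiles $\gamma_{\mathcal G}$ and $\delta_{\mathcal G}$ are potentials. Moreover,*
$$\gamma_{\mathcal G}(k)\le k\,\gamma_{\mathcal G}(1),\qquad\delta_{\mathcal G}(k)\le k\,\delta_{\mathcal G}(1)\qquad\text{for all }k\in\mathbb O.$$

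The proof is in Appendix A. By (1), the single number $\lambda_{\rm PF}$ bounds the total mass available to all exponents together. On the weakly balanced graphs of Maskey et al. (2023), which are those with $\lambda_{\rm PF}=1$, all three profiles vanish identically.

## 4 Characterization of the Profiles

Our main result is the converse of Theorem 3.2 for the decay profile.

**Theorem 4.1.** *Let $\gamma:(0,\infty)\to[0,\infty]$ be measurable and let $0\le\varepsilon<\infty$. The following are equivalent.*

1. *There are graphs $\mathcal G_n$ such that $\gamma_{\mathcal G_n}\to\gamma$ almost everywhere and $\lambda_{\rm PF}(\mathcal G_n)\to e^{-\varepsilon}$.*
2. *The function $\gamma$ agrees almost everywhere with a potential $f$ that satisfies $f(k)\le k\varepsilon$ for all $k\in\mathbb O$.*

We give the proof in Appendix B. It places one large nonnegative block on a long directed cycle. The block is assembled from weighted paths, and its response, as a function of $\alpha$, has zeros of high order at prescribed exponents. The inequalities at the odd integers are what allows such a block to be nonnegative.

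The construction also shows that individual exponents can have a drastic effect.

**Corollary 4.2.** *For all $s_1,\dots,s_r\in(0,\infty)\setminus\mathbb O$ and $\xi\in(0,1)$, there is a graph with $\lambda_{\rm PF}>1-\xi$ and $\rho(L^{[s_j]})<\xi$ for every $j$. For this graph,*
$$E_{\mathcal G}(1)<\frac\xi2,\qquad E_{\mathcal G}(s_j)\ge\frac{1-\xi}{\max\{4,2s_j\}}.$$

By Theorem 3.2, the odd integers must be excluded.

## 5 Exponents That Mitigate Oversmoothing

We now show that the effect in Corollary 4.2 is always confined to an exponentially small set of exponents. The proofs are in Appendix C.

### 5.1 Dirichlet Energy for Exponents Below One

**Theorem 5.1.** *For all $0<a<1$ and $M>0$,*
$$\min\{a,1-a\}\Big(\frac{1-a}{1+a}\Big)^{aM}\le\ \sup_{\mathcal G}\big|\{\alpha\in[a,1]:E_{\mathcal G}(\alpha)>M\,E_{\mathcal G}(1)\}\big|\ \le4e\Big(\frac{1-a}{1+a}\Big)^{aM}.$$

The bound does not involve the size of the graph or the conditioning of its eigenvectors. For example, the exponents in $[\frac12,1]$ that raise the energy more than twentyfold have measure below $2\cdot10^{-4}$ on every graph.

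### 5.2 The Gap for Arbitrary Exponents

Beyond $\alpha=1$, the other odd integers enter the rate. Define
$$\kappa(s)=\max_{k\in\mathbb O}\frac1k\log\left|\frac{k+s}{k-s}\right|.$$

**Theorem 5.2.** *Let $0<a<b$, suppose $(a,b)\cap\mathbb O=\emptyset$, and put $\kappa_*=\min_{[a,b]}\kappa$. For all $M>0$,*
$$\min\{2a,b-a\}\,e^{-\kappa_*M}\le\ \sup_{\mathcal G}\big|\{\alpha\in[a,b]:\delta_{\mathcal G}(\alpha)>M(1-\lambda_{\rm PF})\}\big|\ \le4eb\,e^{-\kappa_*M}.$$

Any compact interval in $(0,\infty)$ splits into finitely many such intervals. So the sharp exponential rate on it is always the minimum of $\kappa$.

**Remark 5.3.** The proof of the upper bound in Theorem 5.1 uses only $\|L\|\le1$, so it also applies to $-L$. It then limits how far an exponent can move the energy of the sharpening equation $x'=-L^{[\alpha]}x$ away from $1$, since $\mathscr E_{-L}=1-\mathscr E_L$.

## 6 Conclusion

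Up to closure, the decay profiles of directed graphs are the potentials that obey one inequality at each odd integer. Outside the odd integers, any prescribed exponent can keep the energy large on a graph where the ordinary SNA makes it arbitrarily small. On every graph, however, such exponents are exponentially rare, and we have determined the rate.

**Limitations and Future Work.** Our results concern linear dynamics, positive exponents and infinite depth. We report no experiments, and the results do not conflict with gains observed at finite depth. The extremal graphs are large and dense, so better bounds may hold for bounded degree. For $\alpha>1$, Lemma 2.1 and Theorem 5.2 give an exponential bound for the energy, but we prove sharpness only for the gap.

## A Appendix for Section 3

We use two classical results.

* **Vesentini's theorem.** If $Y(z)$ is a holomorphic matrix function on a domain, then $\log\rho(Y(z))$ is subharmonic or identically $-\infty$.
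* **Riesz–Herglotz representation** (Armitage and Gardiner, 2001). For every nonnegative superharmonic $u\not\equiv\infty$ on $\mathbb H$, there are $c\ge0$ and positive measures $\nu_1,\nu_2$ such that, for all $z\in\mathbb H$,
$$u(z)=c\,\Re z+\int_{\mathbb R}\frac{\Re z}{|z-it|^2}\,d\nu_1(t)+\int_{\mathbb H}\log\left|\frac{z+\bar\zeta}{z-\zeta}\right|d\nu_2(\zeta).\tag{2}$$

**Proof of Theorem 3.2.** The family $L^{[z]}$ is holomorphic and has norm at most $1$ on $\mathbb H$. Apply Vesentini's theorem to $L^{[z]}$ and to $\exp(L^{[z]})$. It shows that $\gamma_{\mathcal G}$ and $\delta_{\mathcal G}$ extend to nonnegative superharmonic functions on $\mathbb H$. Both are finite at $1$.

Let $u$ be either extension, and evaluate (2) at $z=\alpha>0$. The last kernel becomes $g(\zeta,\alpha)$, which is unchanged by conjugating $\zeta$. For real $\zeta$ it equals $g(\alpha,\zeta)$. For $\zeta=y+it$ with $y,t>0$, the Poisson formula for $\log|\zeta\pm\alpha|$ in the upper half-plane gives
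$$g(\zeta,\alpha)=\frac t\pi\int_0^\infty g(\alpha,s)\left(\frac1{(s-y)^2+t^2}-\frac1{(s+y)^2+t^2}\right)ds.$$
Dividing by $2y$ and letting $y\to0$ yields
$$\frac{\alpha}{\alpha^2+t^2}=\frac2\pi\int_0^\infty g(\alpha,s)\frac{ts}{(s^2+t^2)^2}\,ds.$$
Both densities are positive. The remaining kernels in (2) are $\alpha=K(\alpha,\infty)$ and, for $t=0$, $1/\alpha=K(\alpha,0)$. By Tonelli's theorem, $u(\alpha)=\int K(\alpha,s)\,d\omega(s)$ for a positive measure $\omega$. This measure is finite by (1).

We turn to the odd integers. Write $\lambda=\lambda_{\rm PF}$. Choose positive vectors with $Lr=\lambda r$ and $L^{\mathsf T}l=\lambda l$, scaled so that $\pi_i=l_ir_i$ is a probability vector. The matrix $J_{ij}=l_iL_{ij}r_j/\lambda$ has both marginals equal to $\pi$. With $h_i=\sqrt{r_i/l_i}$,
$$L_{ij}=\lambda\,\frac{J_{ij}}{\sqrt{\pi_i\pi_j}}\,\frac{h_i}{h_j}.$$

Let $Y=Y_1\cdots Y_n$ with each $Y_t\in\{L,L^{\mathsf T}\}$. Let $X_0,\dots,X_n$ be the Markov chain in which $(X_{t-1},X_t)$ has law $J$ if $Y_t=L$, and law $J^{\mathsf T}$ otherwise. Then
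$$\|Y\|\ge\sqrt\pi^{\,\mathsf T}Y\sqrt\pi=\lambda^n\,\mathbb E\prod_{t=1}^n\Big(\frac{h_{X_{t-1}}}{h_{X_t}}\Big)^{\pm1}\ge\lambda^n,$$
where the sign is determined by $Y_t$. The last step is Jensen's inequality: every $X_t$ has law $\pi$, so the logarithm of the product has mean zero.

For $k\in\mathbb O$, the powers of $L^{[k]}$ are such words. Gelfand's formula gives $\rho(L^{[k]})\ge\lambda^k$, which is the inequality for $\gamma_{\mathcal G}$. Since $L^{[k]}$ is nonnegative, $\delta_{\mathcal G}(k)=1-\rho(L^{[k]})\le1-\lambda^k\le k(1-\lambda)$. ∎

## B Appendix for Section 4

We first reduce the problem to nonnegative contractions. We then construct the block and insert it into a cycle.

### B.1 From Nonnegative Contractions to Graphs

Call $\alpha$ *regular* for $T$ if $\rho(T^{[\alpha]})$ is positive and is an algebraically simple eigenvalue of $T^{[\alpha]}$. All other eigenvalues then have smaller real part. So $\delta_T(\alpha)=1-\rho(T^{[\alpha]})$, and $E_T(\alpha)=\mathscr E_T(x)$ for the corresponding eigenvector $x$.

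**Lemma B.1.** *For every nonnegative contraction $T$, there are graphs $\mathcal G_n$ with $\gamma_{\mathcal G_n}(\alpha)\to\gamma_T(\alpha)$ for all $\alpha>0$. At every regular $\alpha$, also $\delta_{\mathcal G_n}(\alpha)\to\delta_T(\alpha)$ and $E_{\mathcal G_n}(\alpha)\to E_T(\alpha)$.*

*Proof.* Regard matrices as finite-rank operators on $\ell^2$ by padding with zeros. The map $Y\mapsto Y^{[\alpha]}$ is norm continuous on contractions, because $\sigma^\alpha$ is a uniform limit of odd polynomials on $[0,1]$. Under norm perturbations, the spectrum is upper semicontinuous, and isolated eigenvalues of finite multiplicity and their spectral projections are stable (Kato, 1976, Section IV.3). A simple real eigenvalue stays real under small real perturbations.

It therefore suffices to approximate $T\oplus\left(\begin{smallmatrix}0&0\\1&0\end{smallmatrix}\right)$ in norm by orthogonal conjugates of SNAs. Indeed, the second summand is nilpotent and equals all its fractional powers. We may assume $\|T\|<1$.

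*Weighted graphs.* The Neumann series gives positive vectors with $u=Tv+\mathbf 1$ and $v=T^{\mathsf T}u+\mathbf 1$. Add two nodes $+$ and $-$. For old nodes $i,j$ and a large parameter $t$, define the weights
$$a_{ij}=u_iT_{ij}v_j,\quad a_{i+}=u_i,\quad a_{-j}=v_j,\quad a_{-+}=t^2,\quad a_{++}=a_{--}=t,\quad a_{+-}=1,$$
and let all others be zero. The old nodes have $d_i^{\rm in}=u_i^2$ and $d_j^{\rm out}=v_j^2$, so their block of the weighted SNA $L_t$ is $T$. Moreover, $d_+^{\rm in}=d_-^{\rm out}=t+1$, while $d_+^{\rm out}$ and $d_-^{\rm in}$ are asymptotic to $t^2$. As $t\to\infty$, the entry $(-,+)$ tends to $1$ and all other new entries tend to $0$.

*Removing the weights.* Fix $t$ and rescale the weights into $[0,1]$. Replace each node by $m$ copies. Independently, draw an edge from each copy of $j$ to each copy of $i$ with probability $a_{ij}$, omitting loops.

The centered adjacency matrix $X$ satisfies $\mathbb E\operatorname{tr}\big((XX^{\mathsf T})^2\big)=O(m^3)$. Together with Chernoff's bound, this shows that with probability tending to $1$, we have $\|X\|=o(m)$ and all degrees are $1+o(1)$ times their means. The SNA is then $L_t\otimes\frac1m\mathbf 1\mathbf 1^{\mathsf T}+o(1)$ in norm. The first term is orthogonally conjugate to $L_t\oplus0$.

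Finally, every node has $\Omega(m)$ out-neighbors among the copies of $-$, and $\Omega(m)$ in-neighbors among the copies of $+$. Since $a_{+-}>0$ and $\|X\|=o(m)$, there is an edge from any set of the first kind to any set of the second. So the graph is strongly connected. ∎

### B.2 Transfer Functions

A *transfer function* is a function $Q(\alpha)=\phi^{\mathsf T}B^{[\alpha]}\psi$, where $B$ is a nonnegative contraction and $\phi,\psi$ are nonnegative unit vectors. Examples are $\sigma^\alpha$ for $0\le\sigma\le1$. Kronecker products and direct sums show that products and convex combinations of transfer functions are transfer functions. Let $\mathcal R$ be their closure under uniform convergence on $(0,\infty)$.

Fix $p\in(0,1)$ and put
$$w_j=p^{2j-1},\qquad\Pi_n(w)=\prod_{j=1}^n(w_j-w),\qquad C_p=\prod_{j\ge1}(1+w_j).$$
The next lemma uses the classical reconstruction of a Jacobi matrix from spectral data (de Boor and Golub, 1978).

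**Lemma B.2.** *For every $n\ge1$, the function $\Pi_n(p^\alpha)/C_p$ belongs to $\mathcal R$.*

*Proof.* Write $\Pi_n(w)=\sum_{i=0}^n(-1)^ic_iw^i$. Then $c_i>0$ and $Z=\sum_ic_i\le C_p$. Let $\nu$ be the probability measure with mass $c_i/(2Z)$ at each of $\pm p^i$. Let $P_0,\dots,P_{2n+1}$ be its orthonormal polynomials, with positive leading coefficients.

In this basis, multiplication by $x$ is a symmetric tridiagonal contraction $B$ whose entries next to the diagonal are positive. Its diagonal vanishes because $\nu$ is symmetric. The matrix $B^{[\alpha]}$ represents multiplication by $\operatorname{sign}(x)|x|^\alpha$.

The odd function $\chi(\pm p^i)=\pm(-1)^i$ has norm $1$ in $L^2(\nu)$, and
$$\int\operatorname{sign}(x)|x|^\alpha\chi\,d\nu=\Pi_n(p^\alpha)/Z.$$
This vanishes for $\alpha=1,3,\dots,2n-1$ and is positive for $\alpha=2n+1$. Also, $\chi$ is orthogonal to all even powers. Hence $\chi=P_{2n+1}$, and the integral is the entry $(2n+1,0)$ of $B^{[\alpha]}$. Since $0\in\mathcal R$, we may multiply it by $Z/C_p$. ∎

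Combining paths of two consecutive lengths gives access to signed coefficients. For $R(w)=\sum_ir_iw^i$, write $\|R\|_1=\sum_i|r_i|$.

**Lemma B.3.** *Suppose $R$ has real coefficients, $0<\|R\|_1<\infty$, and $R(0)\ge p^{2n+1}\|R\|_1$. Then $(\Pi_nR)(p^\alpha)/(C\|R\|_1)\in\mathcal R$, where $C$ depends only on $p$.*

*Proof.* Let $q=w_{n+1}$ and $f_i=\sum_{l>i}|r_l|q^{l-i-1}$. Put $F_1=\sum_if_iw^i$ and $F_0=R-(q-w)F_1$.

The constant coefficient of $F_0$ is $r_0-qf_0\ge0$. For $i\ge1$, its $i$-th coefficient is $r_i-qf_i+f_{i-1}=r_i+|r_i|\ge0$. Thus $F_0$ and $F_1$ have nonnegative coefficients, with $\|F_0\|_1\le2\|R\|_1$ and $\|F_1\|_1\le\|R\|_1/(1-p)$. Now
$$\Pi_nR=\Pi_nF_0+\Pi_{n+1}F_1 .$$
The claim follows from Lemma B.2, since $\mathcal R$ is closed, convex and stable under multiplication by $(p^i)^\alpha$. ∎

For the next two propositions, fix $r\ge1$ and $s_1,\dots,s_r\in(0,\infty)\setminus\mathbb O$, with repetitions allowed. Put $\Gamma=\sum_ig(\cdot,s_i)$, and fix a number
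$$\beta\ge\beta_0:=\max_{k\in\mathbb O}\Gamma(k)/k.$$

**Proposition B.4.** *Along a sequence of integers $m\to\infty$, there are transfer functions $Q_m$ such that $Q_m(1)^{1/m}\to e^{-\beta}$ and $|Q_m|^{1/m}\to e^{-\Gamma}$ locally uniformly on $(0,\infty)\setminus\mathbb O$.*

*Proof.* By a diagonal argument, we may assume $\beta>\beta_0$ and allow $Q_m\in\mathcal R$. Let $S=\sum_is_i$. Choose $\theta>0$ so small that $\xi=\beta-\beta_0-2\theta S$ is positive, and put $p=e^{-\theta}$. Constants below may depend on these data, but not on $m$.

*Step 1: a Blaschke product.* Define
$$\Theta(w)=\prod_{i=1}^r\frac{p^{s_i}-w}{1-p^{s_i}w},\qquad\text{so that}\qquad|\Theta(p^\alpha)|=\prod_{i=1}^r\frac{\sinh(\theta|\alpha-s_i|/2)}{\sinh(\theta(\alpha+s_i)/2)}.$$
The derivative of $\log(\sinh x/x)$ lies in $[0,1]$ for $x>0$. Therefore
$$e^{-\Gamma(\alpha)-\theta S}\le|\Theta(p^\alpha)|\le e^{-\Gamma(\alpha)}.\tag{3}$$

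*Step 2: interpolation at the odd integers.* Put $n=\lceil mS\rceil$ and $\ell=\lceil m\beta/\theta\rceil$, and define
$$b_j=\frac{w_j^\ell}{\Theta(w_j)^m\,\Pi_n'(w_j)},\qquad H(w)=\sum_{j=1}^n\frac{b_j}{w-w_j},\qquad R=\Theta^m(1+H)-\frac{w^\ell}{\Pi_n}.$$
The residues of $R$ at the points $w_j$ cancel. So $R$ is holomorphic near the closed unit disk, and its Taylor coefficients are real.

From $|w_i-w_j|\ge w_j(1-p^{2|i-j|})$ we get $|\Pi_n'(w_j)|\ge c\,w_j^{n-1}$, where $c=\prod_{i\ge1}(1-p^{2i})^2$. Write $k=2j-1$. By (3) and $\Gamma(k)\le k\beta_0$,
$$\frac{|b_j|}{w_j}\le\frac1c\,e^{-\theta k(\ell-n)}\,e^{m(k\beta_0+\theta S)}\le\frac1c\,e^{-k(m\xi-\theta)}.$$
Hence $\sum_j|b_j|/w_j\to0$ as $m\to\infty$. It follows that $H(0)\to0$. It also follows that $H$ and $H'$ tend to $0$ uniformly on compact sets avoiding $\{0,w_1,w_2,\dots\}$.

*Step 3: positivity.* On the unit circle we have
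$$|\Theta|=1,\qquad|\Pi_n|\ge\prod_{j\ge1}(1-w_j),\qquad|\Pi_n'/\Pi_n|\le\frac n{1-p}.$$
Thus $|R|=O(1)$ and $|R'|=O(m)$ there. The Cauchy–Schwarz inequality and Parseval's identity give $\|R\|_1\le\max|R|+2\max|R'|=O(m)$.

On the other hand, $R(0)=p^{mS}(1+o(1))$, while $p^{2n+1}\le p^{2mS}$. So Lemma B.3 applies for large $m$. Let
$$F=w^\ell+\Pi_nR=\Theta^m\,\Pi_n\,(1+H).$$
By the first expression, $Q_m(\alpha)=F(p^\alpha)/(C'm)$ belongs to $\mathcal R$ for a suitable constant $C'$.

*Step 4: limits.* Since $\Pi_n(p)=0$, we have $F(p)=p^\ell$. Hence $Q_m(1)^{1/m}\to e^{-\beta}$.

Now let $w=p^\alpha$, with $\alpha$ in a compact subset of $(0,\infty)\setminus\mathbb O$. Then $|\Pi_n(w)|/w^n=\prod_{j\le n}|1-w_j/w|$ is bounded above and away from zero. By the second expression for $F$,
$$|Q_m(\alpha)|^{1/m}\to|\Theta(p^\alpha)|\,e^{-\theta S\alpha}$$
uniformly on that set. Let $\theta\to0$, use (3), and take a diagonal sequence. ∎

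### B.3 Closing the Cycle

**Proposition B.5.** *Let $\eta>0$ and $\sigma\in(0,1)$. There is a sequence of nonnegative contractions $T_m$ with the following properties.*

1. *We have $\rho(T_m)\to e^{-\eta\beta}$, and $\rho(T_m^{[\alpha]})\to\mu:=e^{-\eta\Gamma(\alpha)}$ for every $\alpha\notin\mathbb O$.*
2. *The exponent $1$ and all but finitely many other exponents are regular for $T_m$.*
3. *If $\alpha\notin\mathbb O$ and $\mu>\sigma^\alpha$, then, with $\nu=\sigma^\alpha/\mu$,*
$$2E_{T_m}(\alpha)\to\left(\frac{1-\sigma\nu}{1-\nu^2}-\frac{\mu}{1+\mu}\right)\Big/\left(\frac{\mu^2}{1-\mu^2}+\frac1{1-\nu^2}\right).\tag{4}$$

*Proof.* Take $Q_m$ from Proposition B.4, with $m$ large, and write $Q_m(\alpha)^2=\phi^{\mathsf T}B^{[\alpha]}\psi$. Put $N=\lceil2m/\eta\rceil$ and $d=\lfloor\sqrt N\rfloor$. Consider the $N$ maps
$$\psi,\quad B,\quad\phi^{\mathsf T},\quad\underbrace{1,\dots,1}_{N-d-3},\quad\underbrace{\sigma,\dots,\sigma}_{d}.$$
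The $j$-th map goes from a space $V_{j-1}$ to a space $V_j$, where $V_N=V_0=\mathbb R$. Let $T_m$ be the resulting cyclic block matrix on $V_0\oplus\dots\oplus V_{N-1}$.

The blocks occupy distinct block rows and columns. So $T_m$ is a nonnegative contraction, and fractional powers act blockwise. They leave the unit vectors $\psi$ and $\phi^{\mathsf T}$ unchanged. Hence
$$\det\big(I-tT_m^{[\alpha]}\big)=1-t^N\sigma^{\alpha d}Q_m(\alpha)^2.$$
This proves the first claim. It also proves the second, since $Q_m(1)>0$ and a nonzero real exponential sum has finitely many real zeros.

For the third claim, let $\mu_m=\rho(T_m^{[\alpha]})$ and $\nu_m=\sigma^\alpha/\mu_m$. They converge to $\mu<1$ and $\nu<1$. Normalize the dominant eigenvector $x$ to equal $1$ on the space between the last map $1$ and the first map $\sigma$. Its scalar entries are then $\mu_m^i$ at $i$ steps before that space, and $\nu_m^i$ at $i$ steps after it. Its components in $V_1$ and $V_2$ have norm at most $\nu_m^d/\mu_m^2\to0$. Summing geometric series gives
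$$\|x\|^2\to\frac{\mu^2}{1-\mu^2}+\frac1{1-\nu^2},\qquad x^{\mathsf T}T_mx\to\frac{\mu}{1-\mu^2}+\frac{\sigma\nu}{1-\nu^2},$$
and (4) follows. ∎

### B.4 Proofs of Theorem 4.1 and Corollary 4.2

We need one observation about potentials. Suppose $\omega_n\to\omega$ weakly on $[0,\infty]$, and let $f_n,f$ be the corresponding potentials. For $0<a<b$, the map $s\mapsto K(\cdot,s)$ is continuous from the compact space $[0,\infty]$ into $L^1[a,b]$. Also, each $K(\alpha,\cdot)$ is nonnegative and lower semicontinuous. Hence
$$f_n\to f\ \text{ in }L^1_{\rm loc},\qquad f(\alpha)\le\liminf_nf_n(\alpha)\ \text{ for every }\alpha.\tag{5}$$

**Proof of Theorem 4.1.** *1 implies 2.* By Theorem 3.2 and (1), the measures representing $\gamma_{\mathcal G_n}$ have bounded mass. Pass to a weakly convergent subsequence. By (5), the limiting potential $f$ equals $\gamma$ almost everywhere, and $f(k)\le\liminf_n k\gamma_{\mathcal G_n}(1)=k\varepsilon$ for $k\in\mathbb O$.

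*2 implies 1.* Call a pair $(f,\varepsilon)$ *attainable* if it satisfies statement 1. Local convergence in measure is metrizable and yields almost everywhere convergent subsequences. So the attainable pairs are closed under local convergence in measure of $f$ together with convergence of $\varepsilon$. By Lemma B.1, we may use nonnegative contractions in place of graphs. In particular, every pair $(\eta\Gamma,\eta\beta)$ is attainable by Proposition B.5.

Let $\omega$ represent $f$, and let $c=\omega(\{\infty\})$. Multiplying a contraction by $e^{-c}$ adds $c\alpha$ to its decay profile. Replacing $(f,\varepsilon)$ by $(f-c\alpha,\varepsilon-c)$, we may assume $c=0$.

Since each $f(k)$ is finite, $\omega(\mathbb O)=0$. Restricting $\omega$ only decreases $f$. By monotone convergence, we may therefore assume that $\omega$ has compact support in $[0,\infty)\setminus\mathbb O$. Let $X$ be a compact neighborhood of the support in this set.

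Approximate $\omega$ weakly by nonzero finitely supported measures on $X\setminus\{0\}$. Choose their weights so that the potentials $f_n$ are positive rational combinations of the functions $g(\cdot,s)$. Then each $f_n$ has the form $\eta\Gamma$.

The functions $K(k,\cdot)/k$, $k\in\mathbb O$, are continuous on $X$ and tend to $0$ uniformly there as $k\to\infty$. So $f_n(k)/k\to f(k)/k$ uniformly in $k$, and
$$\varepsilon_n:=\max\Big\{\varepsilon,\ \max_{k\in\mathbb O}f_n(k)/k\Big\}\to\varepsilon.$$
The pairs $(f_n,\varepsilon_n)$ are attainable, with $\beta=\varepsilon_n/\eta$. By (5), so is $(f,\varepsilon)$. ∎

**Proof of Corollary 4.2.** In Proposition B.5, take $\beta=\beta_0$ and choose $\eta$ with $e^{-\eta\beta}>1-\xi$. Since $\Gamma(s_j)=\infty$, we have $\rho(T_m^{[s_j]})\to0$. Apply Lemma B.1 to $T_m$ for large $m$. The energy bounds follow from Lemma 2.1. ∎

## C Appendix for Section 5

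### C.1 Upper Bounds

The argument is the classical comparison with a logarithmic potential (see Ransford, 1995), evaluated at every odd integer.

**Upper bound in Theorem 5.2.** If $\lambda_{\rm PF}=1$, then $\delta_{\mathcal G}\equiv0$ by (1), and the set is empty. Otherwise, let $u$ be the superharmonic extension of $\delta_{\mathcal G}/\delta_{\mathcal G}(1)$ from Appendix A. By Theorem 3.2, $u(k)\le k$ for $k\in\mathbb O$.

Let $F\subset(a,b)$ be a compact set of positive measure on which $u>M$, and put
$$v(z)=\frac1{|F|}\int_Fg(z,s)\,ds.$$
The function $v$ is continuous on $\overline{\mathbb H}$ and harmonic on $\mathbb H\setminus F$. It vanishes on the imaginary axis and at infinity. For $z\in F$, rearrangement gives
$$v(z)\le\log(2b)+\frac1{|F|}\int_{-|F|/2}^{|F|/2}\log\frac1{|y|}\,dy=\log\frac{4eb}{|F|}=:\Lambda.$$
Since $u$ is nonnegative and lower semicontinuous, the minimum principle yields $u\ge Mv/\Lambda$ on $\mathbb H\setminus F$.

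For $k\in\mathbb O$, the function $g(k,\cdot)$ is convex on $(a,b)$, because its second derivative is $(k-s)^{-2}-(k+s)^{-2}>0$. Let $\bar s$ be the barycenter of $F$. Jensen's inequality gives
$$k\ge u(k)\ge Mg(k,\bar s)/\Lambda\qquad\text{for all }k\in\mathbb O.$$
Thus $\Lambda\ge M\kappa(\bar s)\ge M\kappa_*$, that is, $|F|\le4eb\,e^{-\kappa_*M}$. Inner regularity completes the proof. ∎

**Upper bound in Theorem 5.1.** For $s<1$, the maximum defining $\kappa(s)$ is attained at $k=1$. So on $[a,1]$ we have $\kappa_*=\log\frac{1+a}{1-a}$. If $\alpha\in[a,1]$ and $E_{\mathcal G}(\alpha)>ME_{\mathcal G}(1)$, then Lemma 2.1 gives $\delta_{\mathcal G}(\alpha)>aM\delta_{\mathcal G}(1)$. Apply the previous bound with $aM$ in place of $M$. ∎

### C.2 Lower Bounds

We repeatedly use the following consequence of Fatou's lemma. If $\liminf_nG_n\ge G$ almost everywhere on an interval, then
$$|\{G>M\}|\le\liminf_n|\{G_n>M\}|.\tag{6}$$

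**Lower bound in Theorem 5.2.** Choose $s\in[a,b]$ with $\kappa(s)=\kappa_*$. Since $\kappa_*$ is finite, $s\notin\mathbb O$. Apply Proposition B.5 with $\Gamma=g(\cdot,s)$ and $\beta=\kappa_*$.

Take three successive limits: the graphs of Lemma B.1 approximating $T_m$, then $m\to\infty$, then $\eta\to0$. Almost everywhere,
$$\frac{\delta_{\mathcal G}(\alpha)}{\delta_{\mathcal G}(1)}\ \longrightarrow\ \frac{\delta_{T_m}(\alpha)}{\delta_{T_m}(1)}\ \longrightarrow\ \frac{1-e^{-\eta g(\alpha,s)}}{1-e^{-\eta\kappa_*}}\ \longrightarrow\ \frac{g(\alpha,s)}{\kappa_*}.$$
By (6), the supremum over graphs is at least the measure of $\{\alpha\in[a,b]:g(\alpha,s)>\kappa_*M\}$. This set contains every $\alpha\in[a,b]$ with $|\alpha-s|<2a\,e^{-\kappa_*M}$, which gives the claim. ∎

**Lower bound in Theorem 5.1.** Apply Proposition B.5 with $\Gamma=g(\cdot,a)$ and $\beta=\beta_0=\log\frac{1+a}{1-a}$. By Lemma B.1, $E_{T_m}(\alpha)/E_{T_m}(1)$ is an almost everywhere limit of the corresponding ratios for graphs.

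Fix $\alpha\in(a,1)$. If $\mu>\sigma^\alpha$, this ratio converges as $m\to\infty$ to the right side of (4) divided by $1-e^{-\eta\beta}$. Otherwise, we bound it below by $0$.

As $\eta\to0$, we have $\mu\to1$, so $\mu>\sigma^\alpha$ eventually holds. Moreover, $\nu\to\sigma^\alpha$ and $1-\mu^2\sim2\eta g(\alpha,a)$. The limiting ratio therefore tends to
$$\frac{g(\alpha,a)}{\beta}\left(2\,\frac{1-\sigma^{1+\alpha}}{1-\sigma^{2\alpha}}-1\right).$$
As $\sigma\to1$, this tends to $g(\alpha,a)/(\alpha\beta)$. Applying (6) at each limit, we find that the supremum over graphs is at least
$$\big|\{\alpha\in(a,1):g(\alpha,a)>\alpha M\beta\}\big|.$$

Finally, let $\alpha=a+y$ with $0<y<\min\{a,1-a\}\,e^{-aM\beta}$. Then $\alpha<1$, and $yM\beta<aM\beta e^{-aM\beta}\le1/e<\log2$. Hence
$$g(\alpha,a)>\log\frac{2a}y>aM\beta+\log2>\alpha M\beta.$$
The set therefore contains an interval of length $\min\{a,1-a\}\big(\frac{1-a}{1+a}\big)^{aM}$. ∎
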